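# Universal Facility Location without the Exchange Forest

Claude

*Autonomous unpublished manuscript*

**Abstract**

Universal Facility Location asks for an assignment of splittable demands to facilities in a metric space, where each facility charges a given function of its load and each unit of demand pays the distance it travels. Mahdian and Pál proved that the problem has a $(7.88+\varepsilon)$-approximation algorithm when the cost functions are non-decreasing and left-continuous.

We give a short proof of this theorem, with the better ratio $20/3+\varepsilon$. The cost functions and their inverses are accessed through an oracle. Our algorithm is a local search on a modified objective, in which each facility also pays a convex lower estimate of the cost of its load. A facility is then either paid for by this estimate and by the optimal solution, or has room to absorb as much demand as we ask it to give up. As a result, one sorting step replaces the tree decomposition used in earlier analyses.

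## 1 Introduction

A facility location problem trades the cost of installing capacity against the cost of bringing demand to it. In the *universal* version, the cost of a facility is an arbitrary non-decreasing function of the demand it serves. This covers the uncapacitated, soft-capacitated, concave-cost and hard-capacitated problems.

The main tool for hard capacities has been local search. Korupolu, Plaxton and Rajaraman [12] and Chudak and Williamson [5] analyzed it for uniform capacities, and Pál, Tardos and Wexler [14] for arbitrary ones. Mahdian and Pál [13] extended the latter algorithm to the universal problem and obtained the ratio $7.88+\varepsilon$. This was lowered to $6.702+\varepsilon$ by Vygen [15], to $5.83+\varepsilon$ by Angel, Thang and Regnault [2], and to $5+\varepsilon$ by Bansal, Garg and Gupta [4]; see also [8, 16]. LP rounding gives constant factors for hard capacities [1, 10], but the best of these exceeds $9$.

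To our knowledge, all local search analyses for general capacities and costs rest on the *exchange forest* of [14], which also appears in the recent papers of Dabas [6] and of Friggstad and Wu [7]. The simplest version we know is that of [13]. A flow from the local optimum to the global optimum is made acyclic, and its trees are rooted and cut into subtrees of depth two. Each subtree is covered by three kinds of test operations. One then counts how often each facility is opened and each edge is used. The later improvements refine this construction.

We prove the theorem of Mahdian and Pál without the forest. For non-decreasing, left-continuous cost functions given by an oracle (Assumption 2.1), we obtain a polynomial-time $(20/3+\varepsilon)$-approximation. No scaling of the costs is needed.

The idea is easiest to see for hard capacities. We make an open facility pay, besides its opening cost, a surcharge proportional to that cost and to the fraction of its capacity in use. The usual argument that bounds the service cost then bounds the surcharges too, and hence the opening costs of all facilities that are more than half full. Every other facility has room for a second copy of its own load. Suppose that several of these want to send demand to a facility $t$ of the optimal solution. Sort them by the amounts they want to send, let each send its amount to the next one, and let only the last one open $t$. This rule is the whole construction. For general cost functions, the surcharge is given by a convex envelope.

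Several ingredients come from earlier work. The two operations and the knapsack computation are adapted from [13, 14], and the path decomposition is that of [5, 12, 14]. Sorting by flow and passing demand to the next facility is used in [13, 14] for siblings in a tree, where the recipient must open its children to make room. Rerouting between facilities that share an optimal facility also occurs in Arya et al. [3]. For uniform capacities, [5, 12] already use a threshold of half the capacity and let lightly used facilities absorb each other's demand. Jain and Vazirani [9] use a linear surcharge for soft capacities, and searching on a modified objective is known as non-oblivious local search [11]. Our contribution is the observation that a convex surcharge creates enough spare capacity to make the forest unnecessary. Since our objective differs from that of [13], we reprove their approximation theorem, and make no claim about the local optima of their particular algorithm.

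Section 2 defines the problem and the surcharge. Section 3 gives the algorithm, and Section 4 its analysis. Section 5 closes with two remarks.

## 2 Definitions

### 2.1 The problem

An instance consists of a set $F$ of $n$ facilities with cost functions $f_i$, a set $D$ of clients with demands $d_j\ge 0$, and a metric $c$ on $F\cup D$. An *assignment* is a vector $x\ge0$ with $\sum_i x_{ij}=d_j$ for all $j\in D$. Its *loads* are $z_i=\sum_j x_{ij}$, and its *service cost* is $C(x)=\sum_{i,j}c_{ij}x_{ij}$. A *solution* $S=(u,x)$ consists of an assignment and capacities $u_i\ge z_i$. We wish to minimize
$$c(S)=C(x)+\sum_{i\in F}f_i(u_i).$$

**Assumption 2.1** *Each $f_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}\cup\{\infty\}$ is non-decreasing and left-continuous. An oracle evaluates $f_i$ and, for a budget $\beta\ge f_i(0)$, returns*
$$\mathrm{cap}_i(\beta)=\max\Big\{z\le \sum_j d_j : f_i(z)\le\beta\Big\}.$$
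*A starting solution $S_0$ of finite cost is given.*

The algorithm of [13] also starts from a given solution and converts budgets into capacities. Running times count arithmetic operations and oracle calls.

The optimum $\mathrm{OPT}$ is attained, because the $f_i$ are lower semicontinuous and the assignments form a compact set. We assume $\mathrm{OPT}>0$. A solution of cost zero, if there is one, is found by a minimum cost flow with capacities $\mathrm{cap}_i(0)$.

### 2.2 Levels and the potential

The algorithm will restrict the capacity of facility $i$ to a finite set of *levels*, which contains $0$ and on which $f_i$ is finite. A *state* is a solution in which every capacity is a level.

For a level $u$, let $\ell_i(\cdot,u)$ be the lower convex envelope, on $[0,u]$, of the points $(v,f_i(v))$ with $v\le u$ a level. This function is convex, piecewise linear, non-negative and non-decreasing. The endpoints of its linear pieces are levels, and there it agrees with $f_i$. Moreover,
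$$\ell_i(z,u)\le f_i(v)\qquad\text{for every level } v\ge z, \tag{1}$$
since $\ell_i(z,u)\le \ell_i(\min(u,v),u)\le f_i(\min(u,v))$.

Put $\mu=2/3$. The *potential* of a state $S=(u,x)$ with loads $z$ is
$$\Phi(S)=C(x)+\sum_{i\in F}\varphi_i(z_i,u_i),\qquad\text{where}\quad \varphi_i(z,u)=f_i(u)+\mu\,\ell_i(z,u).$$
By (1), $c(S)\le\Phi(S)\le(1+\mu)c(S)$. For example, an open facility with levels $0$ and $\bar u$, of costs $0$ and $\bar f$, contributes $\bar f\,(1+\mu z/\bar u)$.

## 3 The algorithm

Fix $0<\varepsilon<1$. The algorithm works in phases. A phase receives a number $B$ and a solution of cost at most $B$, and sets $\eta=\varepsilon B/(30n)$. The first phase receives $B=c(S_0)$ and $S_0$.

**Choosing the levels.** The levels of facility $i$ are $0$ and the numbers $\mathrm{cap}_i(k\eta)$, for the integers $k\le\lceil B/\eta\rceil$ with $k\eta\ge f_i(0)$. There are $O(n/\varepsilon)$ of them. Any solution of cost at most $B$ becomes a state if we give each facility the level with $k=\lceil f_i(z_i)/\eta\rceil$. This *rounding* keeps the assignment and adds at most $n\eta$ to the facility cost.

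**Operations.** There are two ways to change a state.

- $\mathsf{add}(t,v)$, for a level $v\ge u_t$. Set $u_t=v$, and choose the assignment that minimizes $\Phi$ under the new capacities. The *cost* of the operation is the change in $\Phi$.

- $\mathsf{close}(s,v)$, for a level $v\le z_s$. Set $u_s=v$, and move amounts $\Delta_i\ge0$ of demand, $z_s-v$ in total, from $s$ to the facilities $i\ne s$. Give each $i\neq s$ a level that holds its new load. The amounts and these levels are part of the operation. Its *cost* is the *shipping cost* $\sum_i c_{si}\Delta_i$ plus the change in $\sum_i\varphi_i$. By the triangle inequality, this is an upper bound on the change in $\Phi$.

A state is *locally optimal* if every operation has cost at least $-2\eta$.

**Lemma 3.1** *Given a state with $\Phi\le 2B$, in time polynomial in $n$, $|D|$ and $1/\varepsilon$ we can either find an operation of cost at most $-\eta$ or conclude that the state is locally optimal.*

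*Proof.* It suffices to find the cheapest operation up to an additive error $\eta$, whenever its cost is negative. We try every facility and level. Since the envelopes are convex, $\mathsf{add}(t,v)$ is a minimum cost flow problem, with one arc for each linear piece.

For $\mathsf{close}(s,v)$, number the other facilities $1,\dots,n-1$ and let
$$g_i(\Delta)=c_{si}\Delta+\min\{\varphi_i(z_i+\Delta,u'): u'\ge z_i+\Delta\text{ a level}\}.$$
These functions are non-negative and non-decreasing. So it suffices to minimize $\sum_i g_i(\Delta_i)$ subject to $\sum_i\Delta_i\ge z_s-v$, and then discard any surplus. An operation of negative cost has $\sum_i g_i(\Delta_i)\le\Phi\le2B$.

This is a knapsack problem. Let $a_i(k)$ be the largest $\Delta\ge0$ with $g_i(\Delta)\le k\eta/n$, or $-\infty$ if there is none. It can be read off the linear pieces. For integers $0\le k\le 2Bn/\eta+n$, compute
$$A(0,k)=0,\qquad A(i,k)=\max_{0\le k'\le k}\{A(i-1,k-k')+a_i(k')\},$$
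and take the least $k$ with $A(n-1,k)\ge z_s-v$, if there is one. Rounding each term of an optimal choice up to a multiple of $\eta/n$ shows that the error is at most $\eta$. ∎

A phase rounds its input and applies Lemma 3.1 until it reaches a locally optimal state $(u,x)$. It then drops all unused capacity and returns $(z,x)$. If this solution costs at most $B/2$, it is passed to a new phase with $B$ halved. Otherwise it is the output of the algorithm.

## 4 The analysis

Let $S=(u,x)$ be a locally optimal state and $S^*=(u^*,x^*)$ an arbitrary state, with loads $z$ and $z^*$. We abbreviate
$$C=C(x),\qquad C^*=C(x^*),\qquad f_i^*=f_i(u_i^*),\qquad L_i=\ell_i(z_i,u_i).$$
We prove two inequalities. Each is obtained by adding up the costs of at most $n$ operations, all applied to the same state $S$.

Both use the following flow. Send $x_{ij}-x^*_{ij}$ units from facility $i$ to client $j$ if this number is positive, and $x^*_{ij}-x_{ij}$ units from $j$ to $i$ otherwise. Flow is conserved at the clients, and the net outflow of facility $i$ is $z_i-z_i^*$. Call $i$ a *source* if this is positive and a *sink* if it is negative. Decompose the flow into cycles and source-to-sink paths, and let $y_{st}$ be the amount carried by the paths from $s$ to $t$. Then
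$$\sum_t y_{st}=z_s-z_s^*,\qquad \sum_s y_{st}=z_t^*-z_t,\qquad \sum_{s,t}c_{st}y_{st}\le C+C^*. \tag{2}$$
The last bound holds because a path from $s$ to $t$ has length at least $c_{st}$, and the whole flow costs $\sum_{i,j} c_{ij}|x_{ij}-x^*_{ij}|\le C+C^*$.

### 4.1 Bounding the service cost

The standard bound on the service cost extends to the surcharges, because they are convex.

**Lemma 4.1** $\displaystyle C+\mu\sum_i L_i\le C^*+(1+\mu)\sum_i f_i^*+2n\eta.$

*Proof.* For each sink, form a group of the paths that end there, and form one more group of all cycles. Not every facility is a sink, so there are at most $n$ groups. Rerouting $x$ along one group gives an assignment that lies coordinatewise between $x$ and $x^*$. The resulting changes in service cost sum to $C^*-C$.

The assignment for the group of $t$ is available to $\mathsf{add}(t,\max(u_t,u_t^*))$. The cycles change no load, so their assignment is available to an $\mathsf{add}$ that changes no capacity. Hence each group, with these capacities, changes $\Phi$ by at least $-2\eta$. It remains to show that the changes in $\varphi_i$, summed over the groups, are at most $f_i^*+\mu(f_i^*-L_i)$.

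A sink $t$ is affected only by its own group. The cost of its capacity grows by at most $f_t^*$. Its load becomes $z_t^*\le u_t^*$, so its new envelope value is at most $f_t^*$ by (1).

A source $s$ keeps its capacity and loses $y_{st}$ units in the group of $t$. By convexity, (2) and (1),
$$\sum_t\big(\ell_s(z_s-y_{st},u_s)-L_s\big)\le\sum_t\frac{y_{st}}{z_s-z_s^*}\big(\ell_s(z_s^*,u_s)-L_s\big)\le f_s^*-L_s .$$

Any other facility is unaffected, and has $L_i\le f_i^*$ by (1). ∎

### 4.2 Bounding the facility cost

**Lenders.** For each facility with $z_i>u_i^*$, choose a linear piece $[v_i,v_i']$ of $\ell_i(\cdot,u_i)$ that contains $z_i$. Call such a facility a *lender* if $z_i$ lies in the lower half of the piece, that is, if $z_i-v_i\le v_i'-z_i$. The other facilities are already cheap:
$$f_i(z_i)\le f_i^*+2L_i\qquad\text{if $i$ is not a lender.} \tag{3}$$
Indeed, either $z_i\le u_i^*$, or $z_i$ lies in the upper half of its piece and $L_i\ge f_i(v_i')/2\ge f_i(z_i)/2$.

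We will lower each lender $s$ to the level $m_s=\max(v_s,u_s^*)\le z_s$. A lender is a source, and $z_s-m_s\le z_s-z_s^*$. By (2), we can therefore choose amounts $0\le q_{st}\le y_{st}$ with
$$\sum_t q_{st}=z_s-m_s\le z_s-v_s\le v_s'-z_s. \tag{4}$$

**A list of $\mathsf{close}$ operations.** For each sink $t$, list all lenders in non-decreasing order of $q_{st}$, and put $t$ at the end. Each lender $s$ gets one operation $\mathsf{close}(s,m_s)$:

> For every sink $t$, send $q_{st}$ units to the successor of $s$ in the list of $t$.

If this successor is $t$ itself, the capacity of $t$ becomes $\max(u_t,u_t^*)$. All other recipients keep their capacities.

**Lemma 4.2** *These operations are feasible, and their total shipping cost is at most $2(C+C^*)$. Over all of them, a lender $s$ receives at most $z_s-v_s$ units.*

*Proof.* In the list of $t$, a lender $s$ has at most one predecessor, which sends it at most $q_{st}$ units. By (4), $s$ receives at most $z_s-v_s$ units altogether, so its load never exceeds $v_s'\le u_s$. A sink $t$ receives demand only from the last lender in its list. The amount is at most $z_t^*-z_t$, so its load does not exceed $u_t^*$.

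The shipment from $s$ to the next lender $s'$ in the list of $t$ costs
$$c_{ss'}q_{st}\le c_{st}q_{st}+c_{s't}q_{s't},$$
and the shipment from the last lender $s$ to $t$ costs $c_{st}q_{st}$. The total is at most $2\sum_{s,t}c_{st}q_{st}$, which is at most $2(C+C^*)$ by (2). ∎

**Lemma 4.3** $\displaystyle\sum_i f_i(z_i)\le(1+\mu)\sum_i f_i^*+2\sum_i L_i+2(C+C^*)+2n\eta.$

*Proof.* The costs of the listed operations sum to at least $-2n\eta$. In view of Lemma 4.2, it suffices to show that the changes in $\varphi_i$, summed over these operations, are at most
$$(1+\mu)f_i^*+2L_i-f_i(z_i).$$
For a non-lender that no operation touches, this follows from (3).

A sink $t$ is touched at most once. Since $z_t\le\min(u_t,u_t^*)$, the cost of its capacity grows by at most $f_t^*-f_t(z_t)$. Its envelope value grows by at most $f_t^*$, by (1). So $\varphi_t$ grows by at most $(1+\mu)f_t^*-f_t(z_t)$.

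Now let $s$ be a lender. Its own operation changes $\varphi_s$ by
$$(1+\mu)f_s(m_s)-f_s(u_s)-\mu L_s\le(1+\mu)\big(f_s(v_s)+f_s^*\big)-f_s(z_s)-\mu L_s .$$
In the other operations its load stays in the piece $[v_s,v_s']$, and it receives at most $z_s-v_s$ units in total. If $\sigma\ge0$ is the slope of the piece, these operations raise $\varphi_s$ by at most
$$\mu\sigma(z_s-v_s)=\mu\big(L_s-f_s(v_s)\big).$$
The two bounds add up to $(1+\mu)f_s^*+f_s(v_s)-f_s(z_s)$, and $f_s(v_s)\le L_s$. ∎

Add three times Lemma 4.1 to Lemma 4.3. Since $3\mu=2$, the terms $L_i$ cancel, and we obtain the following.

**Theorem 4.4** *If $S$ is a locally optimal state and $S^*$ is any state, then*
$$C+\sum_i f_i(z_i)\le 5\,C^*+\frac{20}{3}\sum_i f_i^*+8n\eta .$$

### 4.3 Running time and approximation ratio

**Theorem 4.5** *Under Assumption 2.1, the algorithm of Section 3 runs for at most $1+\log_2(c(S_0)/\mathrm{OPT})$ phases. Each phase performs at most $60n/\varepsilon$ operations, each found in polynomial time. The output costs at most $\frac{20}{3(1-\varepsilon)}\,\mathrm{OPT}$.*

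*Proof.* Every phase has $B\ge\mathrm{OPT}$, and $B$ is halved between phases. This bounds their number. A phase starts with $\Phi\le\frac53(B+n\eta)\le2B$, and each operation lowers $\Phi$ by at least $\eta$. So it performs at most $2B/\eta=60n/\varepsilon$ operations, and Lemma 3.1 applies throughout.

Let $\hat S$ be the output, and consider the last phase. Apply Theorem 4.4 with $S^*$ the rounding of an optimal solution, so that $c(S^*)\le \mathrm{OPT}+n\eta$. This gives
$$c(\hat S)\le\tfrac{20}{3}\,\mathrm{OPT}+15n\eta=\tfrac{20}{3}\,\mathrm{OPT}+\varepsilon B/2 .$$
The algorithm stopped because $B/2<c(\hat S)$, and the bound follows. ∎

Running the algorithm with $\varepsilon/8$ in place of $\varepsilon$ gives the ratio $20/3+\varepsilon$, which is less than $7.88+\varepsilon$. The number of operations has the same dependence on $n$, $\varepsilon$ and $S_0$ as in [13, Theorem 4.8].

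## 5 Conclusion

Our two operations do not suffice without the surcharge. Place at one point $k$ units of demand, $k$ facilities of capacity $1$ and cost $1$, and one facility of capacity $k$ and cost $2$. With $\mu=0$, no $\mathsf{add}$ or $\mathsf{close}$ improves the solution that uses the $k$ small facilities. Earlier algorithms escape through an operation that closes many facilities at once. With the surcharge, and $k$ large, $\mathsf{add}$ already gains from emptying the small facilities, after which they are closed one at a time.

Our ratio does not match the best known value $5+\varepsilon$ [4]. We do not know whether that value can also be reached without the exchange forest.
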